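# SEVEN CLIENTS SUFFICE: THE COVARIANCE FAMILIES THAT GUARANTEE BAYESIAN COALITION STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated clients that have seen one another's gradient summaries may want to regroup. We ask when some partition withstands every such attempt in the Gaussian model of FedBHG. In this model, covariances are known, coalitions use precision-weighted means, and clients compare posterior risks given the summaries of their current and proposed groups. A stable partition is known to exist almost surely when each client's directions agree on whether to pool, and one conflicting covariance is known to fail. We prove that every conflicting covariance fails. Let $\Sigma$ be the between-client covariance and $N$ a noise covariance. If $\Sigma^2-N^2$ is indefinite, then seven or more clients with noise $N$ have no stable partition with positive probability. One such client also suffices when joined by two suitably chosen clients whose directions agree. Thus a family of noise covariances guarantees stability for all federations drawn from it exactly when $\Sigma^2-N^2$ is semidefinite for each member. Failure can also be typical. For a common conflicting $N$ that commutes with $\Sigma$, we give two sufficient conditions under which the probability that any stable partition exists decays exponentially in the number of clients. One bounds the excess noise in the pooling directions. The other requires a locally favored direction of small variance. Both permit arbitrarily weak conflict.

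## 1 INTRODUCTION

A client can have an accurate gradient estimate in one direction and a poor one in another. It would like to borrow information only in the second direction, but joining a coalition commits it to the common estimate in both. We ask how much of this conflict a federation can absorb before every grouping becomes unstable.

The FedBHG paper (Anonymous, 2026) studies coalition formation through posterior risk in a Gaussian hierarchy. Its Theorem 3.4 constructs a stable partition under *direction agreement*: for each client, either all directions favor local estimation or all favor pooling. Its Theorem 3.5 gives three clients with no stable partition, using noise variances that differ by a factor of $10^4$ across coordinates. That paper leaves open which other covariance families guarantee stability, and whether instability is ever typical.

We settle the first question for families whose covariances may be used by several clients. Direction agreement is necessary, and seven identical clients expose any violation. The number seven does not depend on the dimension or on the strength of the conflict. A single conflicting client can also destabilize two clients that satisfy agreement. Both constructions place the summaries near a line along which pooling and staying alone are tied. Comparisons on that line do not depend on the covariance, so one preference cycle works in every case.

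We answer the second question for two classes of commuting covariances. With $M$ identical clients, except with probability exponentially small in $M$, every partition is blocked by a constant fraction of the clients, each gaining a constant amount. The pooling direction makes small coalitions merge, while the local direction makes large ones split. The splitting argument uses a geometric lemma about the nearest points of the faces of a simplex. Section 6 states what remains open.

## 2 Posterior comparisons under general covariance

**Summaries and estimates.** We use the general-covariance model of Anonymous (2026). Independently across clients $i=1,\dots,M$,

$$\theta_i\mid\mu\sim\mathcal N(\mu,\Sigma),\qquad Y_i\mid\theta_i\sim\mathcal N(\theta_i,N_i).$$

The $d\times d$ matrices $\Sigma,N_i$ are known and positive definite, and $\mu$ has a flat prior. Put $W_i=\Sigma+N_i$ and $A_i=\Sigma W_i^{-1}$. The estimate of coalition $C$ and the posterior mean of $\theta_i$ given the summaries in $J\ni i$ are

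$$q_C=\Big(\sum_{j\in C}W_j^{-1}\Big)^{-1}\sum_{j\in C}W_j^{-1}Y_j,\qquad m_i(J)=q_J+A_i(Y_i-q_J).$$

Probabilities refer to the sampling law at a fixed $\mu$, under which the $Y_i\sim\mathcal N(\mu,W_i)$ are independent. We drop the subscript on matrices when a single noise covariance $N$ is under discussion.

**Gains and blocks.** Client $i\in S\cap T$ compares a proposal $S$ with its current group $T$ by posterior squared error given $Y_{S\cup T}$. The posterior variance cancels, so its gain from moving is

$$g_i(S,T)=(q_S-q_T)^\top\big(2m_i(S\cup T)-q_S-q_T\big).\tag{1}$$

A coalition $S$ *blocks* a partition $\pi$ if $g_i(S,\pi(i))\ge0$ for all $i\in S$, with at least one strict inequality. It *strictly blocks* if all these gains are positive. A partition is *stable* if no coalition blocks it.

We call a list of summaries an *obstruction* if every partition is strictly blocked. Gains are continuous in the summaries, so obstructions form an open set. If one exists, they have positive probability for every $\mu$. Gains are also homogeneous of degree two, so an obstruction can be rescaled to defeat any fixed additive tolerance.

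**Lemma 2.1 (The covariance switch).** *Let $Q_i(x)=2x^\top A_ix-\|x\|^2$. For $C\ni i$ and $x\in\mathbb R^d$,*

$$g_i(\{i\},C)=Q_i(q_C-Y_i),\qquad Q_i(W_ix)=x^\top(\Sigma^2-N_i^2)x.$$

*Proof.* The first identity is (1) with $S=\{i\}$; it also appears in Anonymous (2026, Section 3.4). For the second,

$$Q_i(W_ix)=2(W_ix)^\top\Sigma x-\|W_ix\|^2=\|\Sigma x\|^2-\|N_ix\|^2.\qquad\square$$

Direction agreement means that $Q_i$ is semidefinite. We therefore call $N$ *conflicting* if $\Sigma^2-N^2$ is indefinite. In these terms, Theorem 3.4 of Anonymous (2026) says the following. If no $N_i$ is conflicting, isolate the clients for which $\Sigma^2-N_i^2$ is nonzero and positive semidefinite, and pool the others. This partition is almost surely stable.

## 3 Necessity: from one example to every conflicting covariance

We first reduce comparisons near a neutral direction to scalar arithmetic. We then build the two obstructions and deduce the classification.

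### 3.1 A neutral direction

Fix a conflicting $N$. Choose $Q$-orthogonal vectors $u,f$ with $Q(u)=1$ and $Q(f)=-1$, and put $e=u+f$. Then

$$Q(te+sf)=-s(2t+s).\tag{2}$$

Consider clients with total covariances $W_i=W/w_i$, where $0<w_i\le1$. Then $A_i=w_iA$, and $q_C$ is the $w$-weighted mean. Place their summaries at

$$Y_i=t_ie+\varepsilon s_if,$$

and write $t_C,s_C$ for the $w$-weighted means of $t_i,s_i$ over $C$.

**Lemma 3.1 (Signs near the neutral line).** *For all sufficiently small $\varepsilon>0$, the following hold.*

1. *If $w_i=1$, then $g_i(C,\{i\})$ has the sign of $(t_C-t_i)(s_C-s_i)$ whenever this product is nonzero.*
2. *The gain $g_i(S,T)$ has the sign of*
$$\Gamma_i(S,T)=(t_S-t_T)\big(w_it_i+(2-w_i)t_{S\cup T}-t_S-t_T\big)$$
*whenever $\Gamma_i(S,T)\neq0$.*

*Proof.* By Lemma 2.1 and (2),

$$g_i(C,\{i\})=\varepsilon(s_C-s_i)\big[2(t_C-t_i)+\varepsilon(s_C-s_i)\big],$$

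which gives part 1. Since $Q(e)=0$, we have $2e^\top Ae=\|e\|^2$. At $\varepsilon=0$, equation (1) therefore gives $g_i=\|e\|^2\Gamma_i$. Part 2 follows by continuity, as there are finitely many comparisons. $\square$

### 3.2 Seven identical clients

**Theorem 3.2 (Every conflict has an obstruction).** *Let $N$ be conflicting and $M\ge7$. If all $M$ clients have noise covariance $N$, then with positive probability every partition is strictly blocked.*

*Proof.* Take $w_i=1$ and put $n=M-4\ge3$. Divide the clients into three *sites* $K_1,K_2,K_3$ of sizes $(n_1,n_2,n_3)=(n,3,1)$. Give the members of these sites the coordinates

$$(t,s)=(-4,-1),\qquad(0,0),\qquad(3,M),$$

respectively. Fix $\varepsilon$ as in Lemma 3.1. Call a coalition *pure* if it lies within one site, and *mixed* otherwise.

Suppose $S$ meets exactly two sites and $P\subseteq S$ is pure. For $i\in P$ we have $q_P=Y_i$ and $S\cup P=S$. Since $t$ and $s$ increase together across sites, Lemma 3.1(1) gives

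$$g_i(S,P)=g_i(S,\{i\})>0.\tag{3}$$

Assume that some partition $\pi$ is not strictly blocked.

*No coalition of $\pi$ meets all three sites.* Such a coalition $T$ would contain $l$ members of $K_1$, with $1\le l\le n$. Hence $t_T=(3-4l)/|T|<0$ and $s_T=(M-l)/|T|>0$. By Lemma 3.1(1), a member of $T\cap K_2$ would strictly gain by leaving alone.

*At most one coalition of $\pi$ is mixed.* Two mixed coalitions $T,T'$ must meet a common site. Choose $i\in T$ and $j\in T'$ at that site, and propose $S=\{i,j\}$. Then $t_S=t_i$ and $t_{S\cup T}-t_T=(t_i-t_T)/(|T|+1)$, so

$$\Gamma_i(S,T)=\frac{(t_i-t_T)^2}{|T|+1}.$$

This is positive because $T$ meets exactly two sites. The same holds for $j$, so $S$ would strictly block.

*Pure coalitions of $\pi$ occur at only one site.* Otherwise the union of two pure coalitions at different sites would strictly block, by (3).

These facts force $\pi$ to consist of one coalition $K_a\cup K_b$ together with pure coalitions partitioning the remaining site $K_c$. By (3), all members of $K_c$ strictly prefer $K_a\cup K_c$. Write $t_a$ for the coordinate of site $a$, and $t_{ab}$ for the mean over $K_a\cup K_b$. For $i\in K_a$, direct substitution gives

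$$\Gamma_i(K_a\cup K_c,\;K_a\cup K_b)=\frac{n_bn_c}{M}\,(t_{ab}-t_{ac})\,D_{abc},\qquad D_{abc}=\frac{t_b-t_a}{n_a+n_b}+\frac{t_c-t_a}{n_a+n_c}.$$

In each row of Table 1 the last two entries have the same nonzero sign, because $n\ge3$. Thus $K_a\cup K_c$ strictly blocks in every remaining case. The summaries form an obstruction. $\square$

**Table 1:** The three remaining cases. Site $a$ leaves site $b$ to join site $c$.

| Current coalition | $(a,b,c)$ | $t_{ab}-t_{ac}$ | $D_{abc}$ |
|---|---|---|---|
| $K_1\cup K_2$ | $(1,2,3)$ | $\frac{5n-9}{(n+1)(n+3)}$ | $\frac4{n+3}+\frac7{n+1}$ |
| $K_1\cup K_3$ | $(3,1,2)$ | $-\frac{4n-3}{n+1}-\frac34$ | $-\frac7{n+1}-\frac34$ |
| $K_2\cup K_3$ | $(2,3,1)$ | $\frac34+\frac{4n}{n+3}$ | $\frac34-\frac4{n+3}$ |

### 3.3 One conflicting client

The agreement hypothesis cannot be waived even for a single client.

**Theorem 3.3 (One exception suffices).** *Let $N$ be conflicting and $W=\Sigma+N$. For all sufficiently small $\omega>0$, take three clients with*

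$$N_1=N,\qquad N_2=\frac{W}{2\omega}-\Sigma,\qquad N_3=\frac W\omega-\Sigma.$$

*Clients 2 and 3 favor pooling in every direction. With positive probability, every partition is strictly blocked.*

*Proof.* Here $w=(1,2\omega,\omega)$. For small $\omega$ and $j=2,3$, the matrix $N_j$ is positive definite and $Q_j(x)=2w_jx^\top Ax-\|x\|^2$ is negative definite. Define the coordinates by

$$(w_1t_1,w_2t_2,w_3t_3)=(3\omega,\,-2-3\omega,\,2),\qquad(s_1,s_2,s_3)=(0,-1,3).$$

Abbreviating $\{1,2\}$ to $12$, and so on, we have

$$t_{123}=0,\qquad t_{12}=-\frac2{1+2\omega},\qquad t_{23}=-1,\qquad t_{13}=\frac{2+3\omega}{1+\omega}.$$

It follows that

$$\Gamma_2(23,12)=1+O(\omega),\qquad\Gamma_3(13,23)=3+O(\omega),\qquad\Gamma_1(12,13)=8\omega+O(\omega^2).$$

Fix $\omega$ small enough that all three are positive, and then fix $\varepsilon$ as in Lemma 3.1.

Every client strictly prefers either of its pairs to staying alone. For clients 2 and 3 this follows from Lemma 2.1. For client 1 it follows from Lemma 3.1(1), since $t_2<t_1<t_3$ and $s_2<s_1<s_3$. Hence any pair strictly blocks the singleton partition. Moreover, $23$ strictly blocks $12\mid3$, $13$ strictly blocks $23\mid1$, and $12$ strictly blocks $13\mid2$.

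Finally, $t_{123}-t_1=-3\omega<0$ and $s_{123}-s_1=\omega/(1+3\omega)>0$. Client 1 therefore strictly gains by leaving the grand coalition. $\square$

Three is the least possible number here. With two clients, either the singleton partition is stable, or the pair blocks it and is itself stable.

### 3.4 The classification

Fix $\Sigma$. A family $\mathcal F$ of positive-definite matrices *guarantees stability* if every finite federation with noise covariances in $\mathcal F$, repetitions allowed, almost surely has a stable partition. The partition may depend on all the summaries.

**Corollary 3.4 (Exact covariance boundary).** *A family $\mathcal F$ guarantees stability if and only if every $N\in\mathcal F$ satisfies $N^2\preceq\Sigma^2$ or $N^2\succeq\Sigma^2$.*

*Proof.* Sufficiency is Theorem 3.4 of Anonymous (2026), as restated in Section 2. Necessity is Theorem 3.2. $\square$

The squares matter. For

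$$\Sigma=\begin{pmatrix}16&0\\0&1\end{pmatrix},\qquad N=\begin{pmatrix}17&1\\1&3\end{pmatrix},$$

we have $N\succ\Sigma$, but $\det(N^2-\Sigma^2)=-94$. Seven clients can therefore lack a stable partition even when sampling variance exceeds between-client variance along every direction.

The classification also identifies the unsafe sample sizes. For a per-example covariance $E$,

$$\Sigma^2-(E/n)^2=\Sigma\big(I-n^{-2}\Sigma^{-1}E^2\Sigma^{-1}\big)\Sigma.$$

So $E/n$ is conflicting exactly when $n$ lies strictly between the smallest and largest singular values of $E\Sigma^{-1}$. This interval is empty only when $E$ is proportional to $\Sigma$. The shared-shape condition of Anonymous (2026) is thus necessary for a guarantee at all real effective sample sizes $n>0$.

### 3.5 Why not three identical clients?

The earlier counterexample uses three identical clients. That number does not expose every conflict.

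**Proposition 3.5 (Three clients can tolerate conflict).** *Let $\Sigma=I_2$ and $N=\operatorname{diag}(1/3,5/4)$. Three clients with this conflicting noise covariance almost surely have a stable partition.*

*Proof.* Here $A=\operatorname{diag}(3/4,4/9)$ and $Q(x)=x_1^2/2-x_2^2/9$. Translate so that $q_{123}=0$.

If $Q(Y_i)\le0$ for all $i$, the grand coalition is stable. No client gains by leaving alone. The gains of a departing pair sum to $Q(Y_k)/2\le0$, where $k$ is the third client.

Call a pair *acceptable* if $Q(Y_i-Y_j)<0$. Almost surely none of these three values is zero. If no pair is acceptable, only the grand coalition can block the singleton partition. In that case all $Q(Y_i)\le0$, and we are done.

Otherwise put $D=A-I/4\succ0$ and $\|x\|_D^2=x^\top Dx$. Equation (1) gives

$$g_i(ik,ij)=\tfrac13\big(\|Y_i-Y_j\|_D^2-\|Y_i-Y_k\|_D^2\big).$$

The three distances are almost surely distinct. Let $12$ be the closest acceptable pair. Then no pair or singleton blocks $12\mid3$, so suppose the grand coalition does.

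Write $Y_3=2z$, $Y_1=-z+v$ and $Y_2=-z-v$. After exchanging clients 1 and 2 if needed, assume $z_2v_2\ge0$. We have $Q(v)<0$, and the consent of client 3 gives $Q(z)\le0$. The gains of clients 1 and 2 are $-Q(z)\pm2z^\top Av$, so $Q(z)\le-2z^\top Av$.

Both $z$ and $v$ lie in the same convex half of the cone $\{Q\le0\}$. Hence $Q(z+v)\le0$ and $|z_1v_1|\le\frac29z_2v_2$. Also,

$$Q(z-v)\le-2z^\top(3A-I)v=-2\big(\tfrac54z_1v_1+\tfrac13z_2v_2\big)\le0.$$

Thus all $Q(Y_i)\le0$, and the grand coalition is stable. $\square$

The least number of identical clients that exposes every conflict therefore lies between four and seven.

## 4 Typical instability in large federations

The obstructions above may have small probability. We now give covariances for which the existence of a stable partition is the rare event.

Throughout this section all clients have the same noise covariance $N$, which commutes with $\Sigma$. In a common orthonormal eigenbasis $e_1,\dots,e_d$, write

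$$\Sigma=\operatorname{diag}(\sigma_j^2),\qquad N=\operatorname{diag}(r_j\sigma_j^2),\qquad A=\operatorname{diag}\big((1+r_j)^{-1}\big).$$

Direction $j$ favors local estimation if $r_j<1$ and pooling if $r_j>1$. Gains are translation invariant, so we take $\mu=0$.

**Theorem 4.1 (Stable partitions are exponentially rare).** *Suppose $r_1<1<\max_jr_j$ and at least one of the following holds:*

- *(a) $\sum_{j\ge2}\max(r_j-1,0)<1-r_1$;*
- *(b) $\sigma_1\le\sigma_*$, where $\sigma_*>0$ is a threshold depending only on $r_1,\dots,r_d$ and $\sigma_2,\dots,\sigma_d$.*

*There are constants $c,C_0>0$, depending only on $\Sigma$ and $N$, such that the following holds with probability at least $1-C_0e^{-cM}$. For every partition $\pi$, some coalition $S$ with $|S|\ge cM$ satisfies $g_i(S,\pi(i))\ge c$ for all $i\in S$.*

In two dimensions, (a) reads $r_1+r_2<2$. It holds when a covariance that favors local estimation is given one slightly too noisy direction, and it covers the example in Proposition 3.5. Condition (b) allows any ratios on both sides of one. For instance, a pooling model loses stability on adding one coordinate of sufficiently small variance with $r_1=0.99$.

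### 4.1 Small coalitions merge

**Lemma 4.2 (Merging).** *Suppose $r_j>1$ for some $j\ge2$. There are $\delta,c,C_0>0$ such that, with probability at least $1-C_0e^{-cM}$, every partition whose coalitions all have size below $\delta M$ is blocked by at least $cM$ clients, each gaining at least $c$. With the other parameters fixed, one $\delta$ works for all $\sigma_1\le1$.*

*Proof.* For $i\in S\cap T$, put $z=q_S$, $\Delta=z-q_T$ and $h=q_{S\cup T}-z$. Equation (1) becomes $g_i(S,T)=\Phi(\Delta,Y_i-z,h)$, where

$$\Phi(\Delta,x,h)=\|\Delta\|^2+2\Delta^\top Ax+2\Delta^\top(I-A)h.$$

Let $v=e_j$ and $\kappa=-Q(v)>0$. Then $\Phi(\mp v,\pm v,0)=\kappa$. Choose $\rho\in(0,1/2)$ so that $\Phi\ge\kappa/2$ whenever each argument is within $12\rho$ of these values.

Choose $p>0$ so that each ball $B(\pm v,\rho)$ has probability at least $3p$, and choose $\Lambda^2\ge2\operatorname{tr}W$. Both choices can be made uniformly over $\sigma_1\le1$. By Chernoff bounds, except with exponentially small probability, each ball contains at least $2pM$ summaries and

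$$\sum_i\|Y_i\|^2\le\Lambda^2M.\tag{4}$$

Choose $\delta$ with $(\Lambda\sqrt\delta+2\delta)/p\le\rho$. If $|S|\ge pM$, $\|z\|\le2$ and $|T|<\delta M$, then Cauchy–Schwarz gives

$$\|h\|\le\frac1{|S|}\sum_{k\in T}\|Y_k-z\|\le\frac{\Lambda\sqrt\delta+2\delta}{p}\le\rho.$$

Call client $i$ *displaced* if $\|Y_i-q_{\pi(i)}\|\ge10\rho$. Suppose one ball contains at least $pM$ displaced clients, and let $S$ consist of them. Each has $\|Y_i-z\|\le2\rho$ and $\|\Delta\|\ge8\rho$. Since $A$ and $I-A$ have norm at most one,

$$g_i\ge\|\Delta\|\big(\|\Delta\|-6\rho\big)\ge16\rho^2.$$

Otherwise, form $S$ from $\lceil pM\rceil$ undisplaced clients in each ball. Then $\|z\|\le\rho$. For a member of $B(\pm v,\rho)$, the vector $Y_i-z$ is within $2\rho$ of $\pm v$, and $\Delta$ is within $12\rho$ of $\mp v$. Every member gains at least $\kappa/2$. $\square$

### 4.2 Nearest points of a simplex

For $i\in S\subseteq T$, equation (1) reduces to

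$$g_i(S,T)=2z^\top A(Y_i-q_T)-\|z\|^2,\qquad z=q_S-q_T.\tag{5}$$

Accordingly, call a finite set $V\subset\mathbb R^d$ a *splitting set* if some $z\in\operatorname{conv}V$ satisfies $2z^\top Ay>\|z\|^2$ for all $y\in V$.

If $z$ minimizes $z^\top Az$ over $\operatorname{conv}V$, first-order optimality gives $z^\top Ay\ge z^\top Az$ for all $y\in V$. Hence

$$V\text{ is a splitting set whenever its minimizer }z\text{ has }Q(z)>0.\tag{6}$$

The next lemma finds such a minimizer on a face of a simplex.

**Lemma 4.3 (A face with a positive nearest point).** *Let $\Psi$ be a nondegenerate quadratic form on a $k$-dimensional Euclidean space, with positive trace and exactly one positive eigenvalue. Let $\Omega$ be one component of $\{\Psi>0\}$, and put*

$$\Omega^*=\{w:\ w^\top x>0\text{ for all nonzero }x\in\overline\Omega\}.$$

*Suppose the cone generated by a basis $x_1,\dots,x_k$ meets $\Omega^*$. Then some face of $\operatorname{conv}\{x_1,\dots,x_k\}$, possibly the whole simplex, has its nearest point to the origin in $\Omega$.*

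*Proof.* Both $\Omega$ and $\Omega^*$ are open convex cones, and $\{\Psi\ge0\}=\overline\Omega\cup-\overline\Omega$. Let $F$ be the cone generated by the basis. With $u_1,\dots,u_k$ the dual basis,

$$F=\{x:\ u_l^\top x\ge0\text{ for all }l\}.$$

We use induction on $k$.

Suppose first that $\Omega^*\subseteq F$, as is always the case when $k=1$. By cone duality, every $u_l$ lies in $\overline\Omega$. The nearest point $z$ of the whole simplex satisfies $z^\top x_l\ge\|z\|^2>0$ for all $l$. Hence $z=\sum_l(z^\top x_l)u_l$ is a strictly positive combination of a basis contained in $\overline\Omega$. It lies in the interior $\Omega$.

Otherwise the connected set $\Omega^*$ meets the boundary of $F$. After relabeling, some $w\in\Omega^*$ lies in the cone generated by $x_1,\dots,x_{k-1}$. Then $w^\top u_k=0$, so neither $u_k$ nor $-u_k$ lies in $\overline\Omega$. Thus $\Psi(u_k)<0$, and the restriction of $\Psi$ to $L=u_k^\perp$ has trace

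$$\operatorname{tr}\Psi-\Psi(u_k)/\|u_k\|^2>0.$$

In particular, $L$ contains a vector on which $\Psi$ is positive. The $\Psi$-orthogonal complement of such a vector is negative definite. So the restriction is nondegenerate and has exactly one positive eigenvalue.

The set $\Omega\cap L$ is a component of its positive cone. The point $w\in L$ has positive inner product with every nonzero vector in the closure of that component. The induction hypothesis therefore applies to $x_1,\dots,x_{k-1}$ in $L$. $\square$

### 4.3 Large coalitions split

Let $\gamma=\mathcal N(0,W)$. A large coalition is approximately a measure $\nu\le\gamma$, so we first treat such measures.

**Lemma 4.4 (Splitting sets exist).** *Fix $\delta>0$ and suppose $r_1<1$. Assume either condition (a), or that $\sigma_1$ is below a threshold depending on $\delta$ and the remaining parameters. If $\nu\le\gamma$ has mass at least $\delta$ and barycenter $b$, then $\operatorname{supp}\nu-b$ contains a splitting set.*

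*Proof.* We begin with a fact about any nonzero finite absolutely continuous measure with barycenter zero: its support contains a basis of which $e_1$ is a strictly positive combination.

To see this, draw an infinite independent sample from the normalized measure. Almost surely the sample is dense in the support, and any $d$ vectors among $e_1$ and the sample are linearly independent. If the cone generated by the sample were not $\mathbb R^d$, the support would lie in a closed half-space through the origin. The zero barycenter would then confine the measure to a hyperplane, which is impossible. By Carathéodory's theorem, $e_1$ is a positive combination of at most $d$ sample points. General position forces exactly $d$.

*Condition (a).* Take such a basis $y_1,\dots,y_d$ in $\operatorname{supp}\nu-b$. In the coordinates $x=A^{1/2}y$,

$$y^\top Ay=\|x\|^2,\qquad Q(y)=\sum_j(1-r_j)x_j^2.$$

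For $j\ge2$, choose $k_j>\max(r_j-1,0)$ with $\sum_{j\ge2}k_j<1-r_1$. The form

$$\Psi(x)=(1-r_1)x_1^2-\sum_{j\ge2}k_jx_j^2$$

satisfies the hypotheses of Lemma 4.3, and $\Psi(x)\le Q(y)$. Let $\Omega$ be its component containing $e_1$. Then $e_1$ lies both in $\Omega^*$ and in the cone generated by the transformed basis. Lemma 4.3 and (6) give a splitting set.

*Small $\sigma_1$.* If no threshold exists, there is a sequence of counterexamples with $\tau=\sqrt{W_{11}}\to0$. Write $y=(\tau\alpha,u)$, where $\alpha\in\mathbb R$ and $u\in\mathbb R^{d-1}$. In the coordinates $(\alpha,u)$, all the measures are dominated by one fixed nondegenerate Gaussian. Along a subsequence they converge weakly, together with their barycenters, to an absolutely continuous measure of mass at least $\delta$.

Choose a basis as above in the centered support of the limit. Approximate it by points in the centered supports along the sequence. The limiting simplex meets the positive $\alpha$-axis at a relative interior point $(h_0,0)$, and its affine hull misses the origin. The approximating simplices therefore lie in hyperplanes

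$$\alpha+p^\top u=h,$$

with $p$ bounded and $h\to h_0>0$.

In the original coordinates this hyperplane is $(1,\tau p)^\top y=\tau h$. The point on it that minimizes $z^\top Az$ is

$$z=\frac{\tau h\,A^{-1}(1,\tau p)}{(1,\tau p)^\top A^{-1}(1,\tau p)}=\big(\tau h+O(\tau^3),\ O(\tau^2)\big).$$

Its $(\alpha,u)$-coordinates tend to $(h_0,0)$, so it eventually lies in the simplex. Moreover,

$$Q(z)=\tau^2h_0^2\,\frac{1-r_1}{1+r_1}+o(\tau^2)>0.$$

By (6) the vertices form a splitting set, a contradiction. $\square$

**Lemma 4.5 (Splitting).** *Under the assumptions of Lemma 4.4, there are $c,C_0>0$ such that the following holds with probability at least $1-C_0e^{-cM}$. Every coalition $T$ with $|T|\ge\delta M$ contains a set $S$ with $|S|\ge cM$ and $g_i(S,T)\ge c$ for all $i\in S$.*

*Proof.* Let $\gamma_M$ be the empirical measure of the summaries, and fix $\Lambda^2\ge2\operatorname{tr}W$. We claim that for some $\eta>0$, the conclusion holds with $c=\eta$ whenever $M\ge1/\eta$, inequality (4) holds, and $\gamma_M$ is within Prokhorov distance $\eta$ of $\gamma$.

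Otherwise take counterexamples with $\eta\to0$, and let $\nu_M$ give mass $1/M$ to each summary in the offending coalition $T$. These measures have bounded second moments and satisfy $\nu_M\le\gamma_M$. Along a subsequence they converge weakly to a measure $\nu\le\gamma$ of mass at least $\delta$, and $q_T$ converges to its barycenter $b$.

By Lemma 4.4, there are distinct points $y_l\in\operatorname{supp}\nu$ and positive weights $\lambda_l$ summing to one such that

$$z=\sum_l\lambda_l(y_l-b)\quad\text{satisfies}\quad2z^\top A(y_l-b)>\|z\|^2\text{ for all }l.$$

Take disjoint open balls of a small fixed radius around the $y_l$. For some $\beta>0$, each ball eventually contains at least $\beta M$ members of $T$. Form $S$ by selecting $\lfloor\beta\lambda_lM\rfloor$ of them from ball $l$.

Then $q_S-q_T$ differs from $z$ by at most the radius plus $o(1)$. If the radius is small enough, (5) bounds every member's gain below by a fixed positive constant. Also $|S|/M\to\beta$. This contradicts $\eta\to0$ and proves the claim.

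Inequality (4) fails with exponentially small probability. So does the Prokhorov condition: divide a large cube into finitely many small cells and apply Hoeffding's inequality to each cell count. Values $M<1/\eta$ are absorbed into $C_0$. $\square$

*Proof of Theorem 4.1.* Take $\delta$ from Lemma 4.2. In case (b), choose it uniformly over $\sigma_1\le1$, and then take $\sigma_*\le1$ below the threshold of Lemma 4.4 for this $\delta$. Work on the intersection of the events in Lemmas 4.2 and 4.5. A partition with a coalition of size at least $\delta M$ is blocked by Lemma 4.5. Every other partition is blocked by Lemma 4.2. $\square$

## 5 Related work

The model, the comparison rule and the sufficient half of Corollary 3.4 are due to Anonymous (2026), whose single counterexample is the closest earlier negative result. Donahue & Kleinberg (2021) introduced model-sharing games with utilities averaged over the data. In their game, clients with equal sample sizes always have a core-stable partition. Theorem 3.2 shows that equal covariances give no such protection once utilities depend on realized summaries and directions conflict.

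Our blocking tests are those of hedonic games (Bogomolnaia & Jackson, 2002), applied to comparisons that need not be transitive. Empty cores are known for preferences over group composition (Bredereck et al., 2019) and for max-loss non-centroid clustering (Bredereck et al., 2025). Those games have different utilities. For additively separable games with independent uniform utilities of mean zero, Bullinger & Kraiczy (2024) show that Nash-stable partitions disappear with high probability while individually stable ones exist. Theorem 4.1 concerns group deviations, with dependent preferences generated by the statistical model.

Several ingredients are classical. The cycles in Section 3 are versions of the roommates cycle of Gale & Shapley (1962). The closest-pair step in Proposition 3.5 is the one used for geometric roommates (Arkin et al., 2009). Theorem 3.3 has the form of a maximal-domain theorem, as in Gul & Stacchetti (1999). The inequality behind (6) is the minimum-norm argument used to find common descent directions (Désidéri, 2012).

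## 6 Discussion and conclusion

With known covariances, precision-weighted estimates and union conditioning, direction agreement exactly describes the covariance families that guarantee stability. The existence theorem of Anonymous (2026) therefore extends to no family containing a conflicting covariance, even if the partition is chosen after all summaries are seen. Under shared quadratic curvature $H$, that paper identifies expected Newton-step loss with posterior risk in the $H^{-1}$ norm. The change of coordinates $y\mapsto H^{-1/2}y$ then gives the same classification for these losses, with $\Sigma H^{-1}\Sigma-NH^{-1}N$ in place of $\Sigma^2-N^2$.

The classification concerns families with repetition. A particular small federation can tolerate conflict, as Proposition 3.5 shows, and we have not determined whether seven can be lowered to four, five or six. Theorems 3.2 and 4.1 use group deviations and make no claim about stability against single movers.

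We have also not proved exponential rarity for every conflicting covariance. Theorem 4.1 needs identical clients, commuting covariances and one of its two conditions, and its constants are not explicit. Whether every conflict drives the probability of stability to zero remains open.
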